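# Recognition of non-monotone perturbations: the distance from an almost monotone operator to the monotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization methods with non-monotone perturbations assume that the given operator lies within a distance $h$ of a monotone one. What can be observed is a defect $\kappa\le h$ in the monotonicity inequality. We study how large the least admissible $h$ can be when $\kappa$ is small. For operators on the unit ball with a prescribed concave modulus of continuity, we determine the worst case, up to absolute constants, in every infinite-dimensional real Banach space. For Lipschitz operators in such a space, the critical exponent in $h=O(\kappa^\gamma)$ is $s/(2s-1)$, where $s$ is the infimum of the powers with which a bounded operator on the ball can be uniformly monotone. It is $1/2$ if there is no such power. A whole-space estimate with weights $(1+t)^\nu$, $\nu\ge1$, is proved in smooth spaces whose generalized duality mapping is uniformly monotone of power type. For $\nu<1$ it fails in the plane, where we also obtain a maximal premonotone operator containing no maximal monotone operator.

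**Keywords:** monotone operator, non-monotone perturbation, regularization, uniform monotonicity, premonotone operator

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B$. Consider the mixed variational inequality

$$\langle Ax_0-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\qquad\forall x\in X,$$

with $A$ monotone and $\varphi$ convex. Liskovets [1] regularized this problem under monotone perturbations of $A$. Thuy [2] allowed a non-monotone approximation $A_h$, subject to

$$\|A_hx-Ax\|\le hg(\|x\|),\qquad\forall x\in X,\tag{1}$$

where $g(t)\le g_0+g_1t^{s-1}$, and relaxed the regularized inequality by a term of size $\mu\ge h$. Her convergence analysis assumes that the generalized duality mapping $U=U^s$ satisfies

$$\langle Ux-Uy,x-y\rangle\ge m\|x-y\|^s,\qquad m>0,\ s\ge2.\tag{2}$$

Condition (1) involves an unknown operator. It has a consequence that involves only the datum $T=A_h$: with $\kappa=h$,

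$$\langle Tx-Ty,x-y\rangle\ge-\kappa\,\big(g(\|x\|)+g(\|y\|)\big)\|x-y\|.\tag{3}$$

We ask the converse question. *If $T$ satisfies (3), is it a perturbation of some monotone operator in the sense of (1), and with what $h$?* This concerns the least noise level compatible with the datum, not its distance from a particular operator $A$.

On the real line with $g=1$ one can take $h=\kappa$ and $Ax=\sup_{y\le x}Ty-\kappa$. In infinite dimensions the answer depends on the space, and it turns out to be governed by (2).

Inequalities like (3) have been studied under the names $\varepsilon$-monotonicity [3] and premonotonicity [4,5]. The closest results that we know are one-dimensional. Páles [6] decomposed approximately convex functions of one variable into a convex part and controlled error terms. Alizadeh, Iusem and Sosa Sandoval [5] proved the one-dimensional case of a conjecture which, as we recall its wording, says that every maximal premonotone operator contains a maximal monotone one. We know of no published estimate of $h$ in terms of $\kappa$ in higher dimensions.

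Throughout, $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0<\omega(1)$. An operator $T$ *has modulus* $\omega$ if $\|Tx-Ty\|\le\omega(\|x-y\|)$. Operators are single-valued unless stated otherwise.

**Definition 1.1.** For $T:B\to X^*$, let $\kappa(T)$ be the least $\kappa\ge0$ such that

$$\langle Tx-Ty,x-y\rangle\ge-2\kappa\|x-y\|,\qquad\forall x,y\in B.$$

Let $h(T)$ be the infimum of $\sup_B\|Tx-Ax\|$ over all monotone $A:B\to X^*$. Put

$$H_X(\kappa)=\sup\{h(T):\ T\text{ has modulus }\omega,\ \kappa(T)\le\kappa\}.$$

**Definition 1.2.** Let $0<w\le1$ and $\tau>0$. The pair $(w,\tau)$ is *admissible* if there is a monotone $V:B\to X^*$ with $\sup_B\|Vx\|\le1$ and

$$\langle Vx-Vy,x-y\rangle\ge w\quad\text{whenever }\|x-y\|>\tau.$$

We denote by $\tau_X(w)$ the infimum of such $\tau$.

**Definition 1.3.** A set-valued operator is *$\sigma$-monotone*, for a function $\sigma\ge0$, if

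$$\langle x^*-y^*,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\|x-y\|$$

on its graph. It is *premonotone* if it is $\sigma$-monotone for some $\sigma$. It is *maximal premonotone* if, for some $\sigma$, it is maximal among the $\sigma$-monotone operators.

In the next section we prove that, for infinite-dimensional $X$ and $0<\kappa\le\omega(1)/2$, the function $H_X$ is equivalent to

$$\Theta_X(\kappa)=\inf_{0<w\le1}\Big\{\omega(w)+\kappa\,\frac{\tau_X(w)}{w}\Big\}.$$

We deduce that (2), for some bounded operator $U$ on $B$, is sufficient for the Lipschitz rate $\kappa^{s/(2s-1)}$. It is also necessary, up to an arbitrarily small loss in $s$. We then compute the rate in $L^p$ and return to (1) on the whole space.

## 2 Main result

**Lemma 2.1.** *Let $D\subset X$ be open. Let $G:D\to X^*$ and $\delta:D\to[0,\infty)$ be locally bounded, with*

$$\langle Gx-Gy,x-y\rangle\ge-\delta(x)-\delta(y),\qquad\forall x,y\in D.$$

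*Then there is a monotone $A:D\to X^*$ such that*

$$\langle Ax-Gy,x-y\rangle\ge-\delta(y),\qquad\forall x,y\in D.\tag{4}$$

*Proof.* By Zorn's lemma, choose $M\subset D\times X^*$ maximal among the monotone sets whose elements $(x,x^*)$ satisfy (4) with $x^*$ in place of $Ax$. It suffices to show that $M$ has domain $D$.

Consider the triples $(y,Gy,\delta(y))$ with $y\in D$ and the triples $(y,y^*,0)$ with $(y,y^*)\in M$. Any two of them satisfy

$$\langle y_i^*-y_j^*,y_i-y_j\rangle+d_i+d_j\ge0,$$

where $d_i,d_j$ are their third components. Fix $x\in D$ and define, using finite families of triples,

$$p(v)=\inf\Big\{\sum_i\lambda_i\big(\langle y_i^*,y_i-x\rangle+d_i\big):\ \lambda_i\ge0,\ \sum_i\lambda_i(y_i-x)=v\Big\}.$$

If $v=0$ and $\sum\lambda_i=1$, the sum being minimized equals

$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\big(\langle y_i^*-y_j^*,y_i-y_j\rangle+d_i+d_j\big)\ge0.$$

Hence $p(0)=0$. Local boundedness at $x$ gives $p(v)\le C\|v\|$, so $p$ is finite and sublinear. The Hahn–Banach theorem yields $\xi\in X^*$ with $\xi\le p$. Then $\langle\xi-y^*,x-y\rangle\ge-d$ for every triple $(y,y^*,d)$. By maximality, $(x,\xi)\in M$. □

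**Lemma 2.2.** *Let $X\neq\{0\}$.*

*(i) If $V$ is as in Definition 1.2, $n$ is a positive integer and $\|x-y\|>n\tau$, then $\langle Vx-Vy,x-y\rangle\ge n^2w$. When $\|x-y\|>\tau$, such an $n$ exists with $n\ge\|x-y\|/(2\tau)$.*

*(ii) The function $\tau_X$ is nondecreasing, and $\frac23\sqrt w\le\tau_X(w)\le2$.*

*(iii) The pair $(w,\tau)$ fails to be admissible if and only if there are finitely many $x_i\in B$ and numbers $c_{ij}=c_{ji}\ge0$ such that*

$$\sum_i\Big\|\sum_jc_{ij}(x_i-x_j)\Big\|<w\sum_{\{i,j\}\in E}c_{ij},\tag{5}$$

*where $E$ is the set of unordered pairs with $\|x_i-x_j\|>\tau$.*

*Proof.* (i) Divide $[x,y]$ into $n$ equal segments, add the corresponding inequalities and multiply by $n$. For the second assertion take the largest possible $n$.

(ii) Monotonicity is clear, and $V=0$ gives the upper bound. Let $n=\lfloor2/\sqrt w\rfloor+1\le3/\sqrt w$. If $(w,\tau)$ were admissible with $\tau<2/n$, then (i), applied to a diameter of $B$, would give $4\ge n^2w>4$.

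(iii) For any $V$ we have

$$\sum_{\{i,j\}}c_{ij}\langle Vx_i-Vx_j,x_i-x_j\rangle=\sum_i\Big\langle Vx_i,\sum_jc_{ij}(x_i-x_j)\Big\rangle.\tag{6}$$

Thus (5) excludes admissibility.

Conversely, the maps from $B$ to the dual unit ball form a compact set for pointwise weak* convergence. If $(w,\tau)$ is not admissible, the requirements on $V$ are therefore inconsistent on some finite set $\{x_i\}$. As the values $Vx_i$ range over the dual ball, the vectors

$$\big(\langle Vx_i-Vx_j,x_i-x_j\rangle-w\chi_E(\{i,j\})\big)_{\{i,j\}}$$

form a compact convex set disjoint from the nonnegative orthant. Strict separation and (6) give (5). □

The next lemma turns any configuration (5) into an almost monotone operator that is far from all monotone ones. Each long segment is bent in its own new direction, and the operator opposes the bending.

**Lemma 2.3.** *Let $X$ be infinite-dimensional and $0<w\le1$. There is an operator $T:X\to X^*$ with modulus $\omega$ such that*

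$$\langle Tx-Ty,x-y\rangle\ge-2\,\frac{w\,\omega(w)}{\tau_X(w)}\,\|x-y\|,\qquad\forall x,y\in X,$$

*and $h(T|_B)\ge10^{-5}\omega(w)$.*

*Proof.* Put

$$\tau=\tau_X(w)/2\ge w/3,\qquad\beta=w/72,\qquad a=\omega(w)/816.$$

Take $x_i$, $c_{ij}$ and $E$ as in (5), and let $z_i=x_i/2$.

*Step 1: new directions.* Write $|\cdot|$ for the Euclidean norm of $\mathbb R^E$ and $\mathbf 1_e$ for its unit vectors. The annihilator of $\{x_i\}$ in $X^*$ is infinite-dimensional. By Dvoretzky's theorem [7], it contains functionals $f_e$, $e\in E$, with

$$\tfrac12|t|\le\Big\|\sum_et_ef_e\Big\|\le|t|.$$

Let $Qx=(\langle f_e,x\rangle)_{e\in E}$. Then $\|Q\|\le1$ and $Qz_i=0$. Since $\|Q^*t\|\ge|t|/2$, the set $Q(B)$ contains the open ball of radius $1/2$. Choose $u_e\in X$ with $Qu_e=\mathbf 1_e$ and $\|u_e\|\le3$.

For each $e=\{i,j\}\in E$, with $i<j$, define

$$p_{e,k}=z_i+\tfrac k4(z_j-z_i)+\beta b_ku_e,\qquad(b_0,\dots,b_4)=(0,1,\tfrac12,1,0).$$

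These points belong to $B$. For $k=1,3$,

$$\|p_{e,k}-p_{e,2}\|\ge\tau/8-3\beta/2\ge\tau/16.$$

Hence the function $\psi_e(x)=\max\{0,1-16\|x-p_{e,2}\|/\tau\}$ equals $1$ at $p_{e,2}$ and vanishes at $p_{e,1}$ and $p_{e,3}$. The map $\psi=(\psi_e):X\to[0,1]^E$ is $16/\tau$-Lipschitz for the maximum norm.

*Step 2: a family of monotone maps.* Let $\Pi_r$ be the projection of $\mathbb R^E$ onto the ball of radius $r$, and let $\theta(r)=\min\{1,\max\{0,3-r\}\}$. For $d\in[0,1]^E$ set

$$S_dt=\theta(|t|)\,(d_et_e)_{e\in E}+6(\Pi_3t-\Pi_1t).$$

This map is continuous, and it is smooth off the spheres of radii $1,2,3$.

The derivative of the first term has norm at most $4$. Its quadratic form is at least $-3|v|^2$ for $2<|t|<3$, and is nonnegative elsewhere. Let $P$ be the orthogonal projection onto $t^\perp$. The derivative of $\Pi_3-\Pi_1$ equals $0$, $I-P/|t|$ and $2P/|t|$ in the regions $|t|<1$, $1<|t|<3$ and $|t|>3$, respectively. It is positive semidefinite, has norm at most $1$, and dominates $I/2$ for $2<|t|<3$.

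Integrating along segments, we find that $S_d$ is monotone and $10$-Lipschitz. Moreover,

$$|S_dt|\le14,\qquad|S_dt-S_{d'}t|\le2\|d-d'\|_\infty,$$

and $S_dt$ does not depend on $d$ when $|t|\ge3$. It follows that

$$\langle S_dt-S_{d'}t',t-t'\rangle\ge-12\|d-d'\|_\infty.\tag{7}$$

Indeed, if $|t|\ge3$ or $|t'|\ge3$, the left side is nonnegative by monotonicity. Otherwise $|t-t'|\le6$.

*Step 3: the operator.* Define

$$Tx=a\,Q^*S_{\psi(x)}(Qx/\beta).$$

Since $10/\beta+32/\tau\le816/w$, concavity of $\omega$ gives

$$\|Tx-Ty\|\le816a\min\{1,\|x-y\|/w\}\le\omega(\|x-y\|).$$

By (7),

$$\langle Tx-Ty,x-y\rangle\ge-\frac{192a\beta}{\tau}\|x-y\|=-\frac{16}{3}\,\frac{aw}{\tau_X(w)}\|x-y\|,$$

which implies the required inequality.

*Step 4: the distance.* We have $Tz_i=0$, $Tp_{e,2}=\frac a2f_e$, and $Tp_{e,k}=0$ for $k\ne2$. Therefore

$$\sum_{k=0}^3\langle Tp_{e,k+1}-Tp_{e,k},\,p_{e,k+1}-p_{e,k}\rangle=-a\beta/2.$$

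Let $A$ be monotone on $B$, put $Y=A-T$, and suppose that $\|Yx\|\le h$ on $B$. For $e=\{i,j\}\in E$, monotonicity of $A$ and $\sum_k|b_{k+1}-b_k|=3$ yield

$$\frac{a\beta}2\le\sum_{k=0}^3\langle Yp_{e,k+1}-Yp_{e,k},\,p_{e,k+1}-p_{e,k}\rangle\le\frac14\langle Yz_i-Yz_j,z_i-z_j\rangle+18\beta h.$$

For pairs outside $E$ we have $\langle Yz_i-Yz_j,z_i-z_j\rangle\ge0$, because $Y=A$ at the points $z_i$. Sum with the weights $c_{ij}$, and use (5) and (6):

$$(2a\beta-72\beta h)\sum_Ec_{ij}\le\frac{hw}2\sum_Ec_{ij}=36\beta h\sum_Ec_{ij}.$$

By (5), $\sum_Ec_{ij}>0$. Hence $h\ge a/54\ge10^{-5}\omega(w)$. □

**Theorem 2.1.** *In every Banach space $X\ne\{0\}$, $H_X(\kappa)\le5\,\Theta_X(\kappa)$ for all $\kappa>0$. If $X$ is infinite-dimensional and $0<\kappa\le\omega(1)/2$, then*

$$10^{-6}\,\Theta_X(\kappa)\le H_X(\kappa)\le5\,\Theta_X(\kappa).$$

*Proof.* Let $T$ have modulus $\omega$ and $\kappa(T)\le\kappa$. Take an admissible pair $(w,\tau)$ with its operator $V$, and put $G=T+(4\kappa\tau/w)V$.

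If $\|x-y\|>\tau$, Lemma 2.2(i) gives $\langle Vx-Vy,x-y\rangle\ge w\|x-y\|/(2\tau)$, so $\langle Gx-Gy,x-y\rangle\ge0$. For the remaining pairs this expression is at least $-2\kappa\tau$. Thus Lemma 2.1 applies on the open unit ball with $\delta=\kappa\tau$, and produces a monotone operator $A$.

For $x\in B$ and $\|v\|<1$, use (4) at the points $(1-w)x$ and $y=(1-w)x+wv$. We obtain

$$\langle A((1-w)x)-Tx,v\rangle\le\|Gy-Tx\|+\frac{\kappa\tau}{w}\le2\omega(w)+\frac{5\kappa\tau}{w}.$$

The operator $x\mapsto A((1-w)x)$ is monotone on $B$. Taking infima over $\tau$ and $w$ proves the upper bound.

For the lower bound put $b(w)=\kappa\tau_X(w)/w$. By Lemma 2.2(ii),

$$b(1)\le\omega(1),\qquad b(w/2)\le2b(w),\qquad b(w)\to\infty\ \text{ as }w\to0.$$

So some $w\in\{1,\frac12,\frac14,\dots\}$ satisfies $b(w)\le\omega(w)$ and $b(w/2)>\omega(w/2)$. For this $w$,

$$\omega(w)\le2\omega(w/2)\le4b(w),$$

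whence $\Theta_X(\kappa)\le5b(w)$. Multiply the operator of Lemma 2.3 by $b(w)/\omega(w)\le1$. The product has modulus $\omega$ and defect at most $\kappa$. Its distance from the monotone operators is at least $10^{-5}b(w)\ge10^{-6}\Theta_X(\kappa)$. □

Now we relate this formula to (2). Call $U$ *uniformly monotone* on $B$ if, for every $\tau>0$, the quantity $\langle Ux-Uy,x-y\rangle$ has a positive lower bound over the pairs with $\|x-y\|>\tau$. Let $s(X)$ be the infimum of those $s\ge2$ for which some bounded operator $U:B\to X^*$ satisfies (2) on $B$. We put $s(X)=\infty$ if there is none.

**Theorem 2.2.** *Let $X$ be infinite-dimensional, $\omega(t)=t$ and $s\ge2$. As $\kappa\to0$, the following hold.*

*(i) If a bounded operator on $B$ satisfies (2), then $H_X(\kappa)=O(\kappa^{s/(2s-1)})$.*

*(ii) If $H_X(\kappa)=O(\kappa^{s/(2s-1)})$, then for every $s'>s$ some bounded operator on $B$ satisfies (2) with exponent $s'$. If $s=2$, one can take $s'=2$.*

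*(iii) If $B$ carries a bounded uniformly monotone operator, then $H_X(\kappa)=o(\sqrt\kappa)$. Otherwise $H_X(\kappa)\asymp\sqrt\kappa$.*

*In particular, with the right side read as $1/2$ when $s(X)=\infty$,*

$$\sup\{\gamma:\ H_X(\kappa)=O(\kappa^\gamma)\}=\frac{s(X)}{2s(X)-1}.$$

*Proof.* (i) Normalizing $U$ gives $\tau_X(w)\le Cw^{1/s}$. Apply Theorem 2.1 with $w=\kappa^{s/(2s-1)}$.

(ii) Constant operators are monotone, so $H_X\le1$. The assumed estimate therefore holds for all $\kappa>0$, with a suitable constant. Lemma 2.3 gives

$$10^{-5}w\le C\big(w^2/\tau_X(w)\big)^{s/(2s-1)}.$$

That is, $\tau_X(w)\le C_1w^{1/s}$ for some $C_1\ge1$. Hence the pairs $\big((2C_1)^{-s}2^{-ks},\,2^{-k}\big)$, $k\ge0$, are admissible. Let $V_k$ be the corresponding operators, and put

$$U=\sum_{k\ge0}2^{-k(s'-s)}V_k.$$

This operator is bounded. If $2^{-k}<\|x-y\|\le2^{1-k}$, its $k$th term gives

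$$\langle Ux-Uy,x-y\rangle\ge(2C_1)^{-s}\big(\|x-y\|/2\big)^{s'}.$$

For $s=2$, Lemma 2.2(i) shows that

$$\langle V_kx-V_ky,x-y\rangle\ge\frac{\|x-y\|^2}{16C_1^2}\qquad\text{whenever }\|x-y\|>2^{-k}.$$

Any pointwise weak* cluster point of $(V_k)$ then satisfies (2) with exponent $2$.

(iii) Let $\tau_0=\lim_{w\to0}\tau_X(w)$. A bounded uniformly monotone operator gives $\tau_0=0$. Conversely, if $\tau_0=0$, choose admissible pairs $(w_k,2^{-k})$ with operators $V_k$. Then $\sum2^{-k}V_k$ is bounded and uniformly monotone.

If $\tau_0>0$, then $2\sqrt{\tau_0\kappa}\le\Theta_X(\kappa)\le3\sqrt\kappa$ for $\kappa\le1$. If $\tau_0=0$, the choice $w=\varepsilon\sqrt\kappa$ gives $\limsup\Theta_X(\kappa)/\sqrt\kappa\le\varepsilon$ for every $\varepsilon>0$. Theorem 2.1 completes the proof of (iii).

Finally, Theorem 2.1 and Lemma 2.2(ii) place the supremum in $[1/2,2/3]$. Its value now follows from (i) and (ii). □

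We say that $X$ *contains $\ell_q^n$ uniformly* if for every $n$ there is a linear map $L:\ell_q^n\to X$ with $\frac12\|a\|_q\le\|La\|\le\|a\|_q$.

**Corollary 2.1.** *If $X$ contains $\ell_q^n$ uniformly, $2\le q\le\infty$, then $\tau_X(w)\ge(w/5)^{1/q}$. If $X$ contains $\ell_1^n$ uniformly, then $\tau_X(w)\ge1/2$. For an infinite-dimensional space $L^p$ and $\omega(t)=t$, as $\kappa\to0$,*

$$H_{L^p}(\kappa)\asymp\begin{cases}\kappa^{2/3},&1<p\le2,\\ \kappa^{p/(2p-1)},&2\le p<\infty,\\ \kappa^{1/2},&p=1\text{ or }p=\infty.\end{cases}$$

*Proof.* We use Lemma 2.2(iii), with weight $1$ on the $n2^{n-1}$ edges of the cube $\{-1,1\}^n$ and weight $0$ on the other pairs.

In the first case put $x_v=n^{-1/q}Lv$ for $v\in\{-1,1\}^n$. The edges have length at least $n^{-1/q}$, and $\sum_{v'\sim v}(x_v-x_{v'})=2x_v$. Thus (5) holds for every $\tau<n^{-1/q}$ when $n=\lfloor4/w\rfloor+1\le5/w$.

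In the second case consider the probability densities

$$y_v(z)=\prod_{k=1}^n\big(1+\tfrac12v_kz_k\big)$$

in $L^1(\{-1,1\}^n)$, taken with the uniform probability measure. Neighbouring densities are at distance $1$, and

$$\sum_{v'\sim v}(y_v-y_{v'})=y_v\sum_{k=1}^n\frac{v_kz_k}{1+\frac12v_kz_k}.$$

Under the density $y_v$, the fractions are independent, have mean zero and are bounded by $2$. The left side therefore has norm at most $2\sqrt n$. After embedding this $L^1$ space into $X$, we obtain (5) for every $\tau<1/2$ as soon as $4/\sqrt n<w$.

For $1<p<\infty$, the generalized duality mapping of $L^p$ satisfies (2) with $s=\max\{2,p\}$ [8]. Together with the first assertion and Lemma 2.2(ii), this gives $\tau_{L^p}(w)\asymp w^{1/s}$. For $p=1,\infty$ we have $\tau_{L^p}\asymp1$. It remains to apply Theorem 2.1. □

We return to condition (1) on the whole space, under the geometric assumptions of [2].

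**Theorem 2.3.** *Let $X$ be reflexive, let $X$ and $X^*$ be strictly convex, and let $U^s$ satisfy (2). Let $g(t)=(1+t)^\nu$ with $\nu\ge1$. Suppose that $T:X\to X^*$ has modulus $\omega$ and satisfies (3). Then, for each $0<w\le1$, there is a monotone demicontinuous operator $A:X\to X^*$, bounded on bounded sets, such that*

$$\|Tx-Ax\|\le C\big(\omega(w)+\kappa w^{1/s-1}\big)g(\|x\|),\qquad\forall x\in X.$$

*The constant $C$ depends only on $s$, $m$ and $\nu$.*

*Proof.* Write $U^sx=\|x\|^{s-1}j(x)$, with $j(0)=0$, and put $Vx=g(\|x\|)j(x)$. For $a=\|x\|\ge b=\|y\|$ let

$$P_1=b-\langle j(x),y\rangle\ge0,\qquad P_2=a-\langle j(y),x\rangle\ge0.$$

For every real function $\chi$,

$$\langle\chi(a)j(x)-\chi(b)j(y),x-y\rangle=(\chi(a)-\chi(b))(a-b)+\chi(a)P_1+\chi(b)P_2.\tag{8}$$

Set $\rho=1+a$ and $t=\|x-y\|/\rho\le2$. We claim that, for some $c=c(s,m,\nu)>0$,

$$\langle Vx-Vy,x-y\rangle\ge c\,\rho^{\nu+1}t^s.\tag{9}$$

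Note that $g(a)-g(b)\ge\rho^{\nu-1}(a-b)$. If $1+b<\rho/2$, the first term of (8) with $\chi=g$ is at least $\rho^{\nu+1}/4$, which suffices. Otherwise $g(b)\ge2^{-\nu}\rho^\nu$. In that case (2) and (8), used with $\chi(r)=r^{s-1}$ and with $\chi=g$, give

$$\begin{aligned}m\rho^st^s&\le(s-1)\rho^{s-2}(a-b)^2+\rho^{s-1}(P_1+P_2)\\&\le\max\{s-1,2^\nu\}\,\rho^{s-1-\nu}\langle Vx-Vy,x-y\rangle.\end{aligned}$$

This proves (9).

Put $\tau=w^{1/s}$, $\eta=2\kappa\tau^{1-s}/c$ and $G=T+\eta V$. By (3) and (9),

$$\langle Gx-Gy,x-y\rangle\ge2\kappa\rho^{\nu+1}t\big((t/\tau)^{s-1}-1\big)\ge-2\kappa\tau\rho^{\nu+1}.$$

Lemma 2.1, with $\delta(y)=2\kappa\tau(1+\|y\|)^{\nu+1}$, gives a monotone $A_0:X\to X^*$. Take $y=x+w(1+\|x\|)v$ in (4), with $\|v\|\le1$. Then $1+\|y\|\le2(1+\|x\|)$, and concavity of $\omega$ yields

$$\|A_0x-Tx\|\le h_0g(\|x\|),\qquad h_0=\omega(w)+2^\nu\eta+2^{\nu+2}\kappa\tau/w.$$

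Here both $\eta$ and $\kappa\tau/w$ are constant multiples of $\kappa w^{1/s-1}$.

It remains to obtain demicontinuity. Let $\bar A$ be a maximal monotone extension of $A_0$. For $\xi\in\bar Ax$ and $r>0$ we have $\langle\xi,v\rangle\le\langle A_0(x+rv),v\rangle$. Letting $r\to0$ and using the continuity of $T$, we get $\|\xi-Tx\|\le h_0g(\|x\|)$.

Let $A_\lambda$ be the Yosida approximation of $\bar A$. It is defined by

$$A_\lambda x=\lambda^{-1}U^2(x-x_\lambda)\in\bar Ax_\lambda,$$

where $U^2$ is the normalized duality mapping. It is monotone, demicontinuous and bounded on bounded sets, and $\|A_\lambda x\|\le\|A_0x\|$ (see [9]).

Since $T$ grows at most linearly, $\|A_0x\|\le Mg(\|x\|)$ for some $M$. Choose $\lambda>0$ with $\lambda M\le\min\{w,1/2\}$. Then $r=\|x-x_\lambda\|\le wg(\|x\|)$. Also, the inequality $\langle A_\lambda x-A_0(0),x_\lambda\rangle\ge0$ implies

$$r^2-r\|x\|\le\tfrac12(r+\|x\|),$$

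so $r\le1+\|x\|$. Consequently,

$$\|A_\lambda x-Tx\|\le h_0g(\|x_\lambda\|)+\omega(r)\le\big(2^\nu h_0+\omega(w)\big)g(\|x\|).$$

We take $A=A_\lambda$. □

The restriction $\nu\ge1$ cannot be removed.

**Theorem 2.4.** *Let $0\le\nu<1$ and $g(t)=(1+t)^\nu$. There is a Lipschitz operator $T$ on the Euclidean plane that satisfies (3) with $\kappa=1$, and such that*

$$\sup_{p\in\mathbb R^2}\frac{\|Tp-Ap\|}{g(\|p\|)}=\infty$$

*for every monotone $A:\mathbb R^2\to\mathbb R^2$. Moreover, for $\sigma\equiv1$ there is a maximal $\sigma$-monotone operator on $\mathbb R^2$ whose graph contains no maximal monotone operator.*

*Proof.* For $N=2,4,8,\dots$ put

$$R=N^{3/(1-\nu)},\qquad r=R/N,\qquad w=R/N^2=NR^\nu.$$

The intervals $[R,2R]$ are disjoint. Let $\phi_N$ vanish outside $[R,2R]$ and interpolate linearly the values $0,2w,0,\dots,2w,0$ at the points $x_i=R+ir$, $0\le i\le N$. The function $\phi=\sum_N\phi_N$ is nonnegative and $1$-Lipschitz. Define

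$$T(x,t)=(0,\ t-\phi(x)).$$

If $\phi(x)>\phi(x')$, then $x$ lies in one of the intervals $[R,2R]$, and

$$(\phi(x)-\phi(x'))^2\le(\phi_N(x)-\phi_N(x'))^2\le\frac{4w^2}{r}|x-x'|=4R^\nu|x-x'|.$$

Thus, for $p=(x,t)$ and $p'=(x',t')$,

$$\langle Tp-Tp',p-p'\rangle\ge-\tfrac14(\phi(x)-\phi(x'))^2\ge-\max\{g(\|p\|),g(\|p'\|)\}\,\|p-p'\|.\tag{10}$$

Fix $N$ and let $p_i=(x_i,\phi(x_i)/2)$. Then

$$p_{i+1}-p_i=(r,\pm w),\qquad Tp_{i+1}-Tp_i=(0,\mp w).$$

Let $A$ be monotone, $Y=A-T$ and $M=\max_i\|Yp_i\|$. In the following sum the horizontal components telescope, so

$$Nw^2\le\sum_{i=0}^{N-1}\langle Yp_{i+1}-Yp_i,p_{i+1}-p_i\rangle\le2Mr+2MNw=4MNw.$$

Hence $M\ge NR^\nu/4$, whereas $g(\|p_i\|)\le4R^\nu$. Letting $N\to\infty$ proves the first assertion.

For $\nu=0$, (10) says that $T$ is $\sigma$-monotone with $\sigma\equiv1$. By Zorn's lemma it has a maximal $\sigma$-monotone extension $\tilde T$. Testing $\xi\in\tilde Tp$ against the points $p+\varepsilon v$ and letting $\varepsilon\to0$ gives $\|\xi-Tp\|\le1$.

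Suppose that $\tilde T$ contains a maximal monotone operator $\bar A$. Then $\bar A$ is bounded on bounded sets. For any $p$, Minty's theorem gives $p=p_\lambda+\lambda\xi_\lambda$ with $\xi_\lambda\in\bar Ap_\lambda$. Since resolvents are nonexpansive, $p_\lambda$ stays bounded as $\lambda\to0$, and hence so does $\xi_\lambda$. Thus $p_\lambda\to p$, and the closedness of the graph gives $\bar Ap\ne\emptyset$. A selection of $\bar A$ is therefore a monotone operator on $\mathbb R^2$ within distance $1$ of $T$. This contradicts the first assertion. □

**Remark 2.1.** For $1\le\nu\le s-1$, Theorem 2.3 shows that every Lipschitz operator satisfying (3) is a perturbation of the kind admitted in [2], with $h=O(\kappa^{s/(2s-1)})$ as $\kappa\to0$. The operators of Lemma 2.3 are defined on all of $X$. Hence this order cannot be improved in an infinite-dimensional $L^p$, $1<p<\infty$, with $s=\max\{2,p\}$.

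**Remark 2.2.** Let $X$ be an infinite-dimensional Banach lattice, and let $q_X$ be the infimum of its cotypes. If $X$ contains $\ell_1^n$ uniformly, then $H_X(\kappa)\asymp\sqrt\kappa$ for Lipschitz operators. Otherwise, for each $q>q_X$, it has an equivalent norm with modulus of convexity of power type $q$ [10, Section 1.f]. The generalized duality mapping of that norm satisfies (2) with $s=q$ [8]. Also, $X$ contains $\ell_{q_X}^n$ uniformly [11]. By Corollary 2.1, $s(X)=q_X$, and the exponent in Theorem 2.2 is $q_X/(2q_X-1)$.

**Remark 2.3.** Operators with a constant additive defect, as in Lemma 2.1, were considered by Veselý [12]. The proof of that lemma adapts the classical extension argument for monotone sets [13]. The passage to finite weighted graphs in Lemma 2.2(iii) is in the spirit of Ball's work on Lipschitz extension [14]. Theorem 2.2 has a scalar analogue in Cepedello Boiso's characterization of superreflexivity by approximation with differences of convex functions [15]. We do not claim that the operator in Theorem 2.2(ii) can be chosen as a duality mapping.

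## References

1. Liskovets, OA: Regularization for ill-posed mixed variational inequalities. Soviet Math Dokl. **43**, 384–387 (1991)
2. Thuy, NTT: Regularization of ill-posed mixed variational inequalities with non-monotone perturbations. J Inequal Appl. **2011**, 25 (2011)
3. Jofré, A, Luc, DT, Théra, M: ε-subdifferential and ε-monotonicity. Nonlinear Anal. **33**, 71–90 (1998)
4. Iusem, AN, Kassay, G, Sosa, W: An existence result for equilibrium problems with some surjectivity consequences. J Convex Anal. **16**, 807–826 (2009)
5. Alizadeh, MH, Iusem, AN, Sosa Sandoval, W: Some recent results on premonotone operators. J Convex Anal. **31**, 853–866 (2024)
6. Páles, Zs: On approximately convex functions. Proc Amer Math Soc. **131**, 243–252 (2003)
7. Dvoretzky, A: Some results on convex bodies and Banach spaces. In: Proc Internat Sympos Linear Spaces (Jerusalem, 1960), 123–160 (1961)
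8. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
9. Brezis, H, Crandall, MG, Pazy, A: Perturbations of nonlinear maximal monotone sets in Banach space. Comm Pure Appl Math. **23**, 123–144 (1970)
10. Lindenstrauss, J, Tzafriri, L: Classical Banach Spaces II. Springer, Berlin (1979)
11. Maurey, B, Pisier, G: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58**, 45–90 (1976)
12. Veselý, L: Local uniform boundedness principle for families of ε-monotone operators. Nonlinear Anal. **24**, 1299–1304 (1995)
13. Debrunner, H, Flor, P: Ein Erweiterungssatz für monotone Mengen. Arch Math. **15**, 445–447 (1964)
14. Ball, K: Markov chains, Riesz transforms and Lipschitz maps. Geom Funct Anal. **2**, 137–172 (1992)
15. Cepedello Boiso, M: Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. Israel J Math. **106**, 269–284 (1998)
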